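\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\NI}{\mathrel{|\!\!\sim}}

\title{A short proof of the basis theorem\\ for lexicographic closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lexicographic closure of a finite set of normal propositional defaults
has two descriptions, one by minimal models and one by preferred consistent
sets of defaults, called bases. D.~Lehmann proved that they agree.
His theorem is proved here, in full generality, by writing out a definition
and simplifying it twice. The argument computes no optimal level, constructs
no minimal model, and distinguishes no cases. It needs only two properties of
the ordering on sets of defaults: that it respects inclusion and that
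complementation reverses it.
\end{abstract}

\section{Plan of this paper}
Section~\ref{sec:intro} states the goal.
Section~\ref{sec:nonmon} recalls rational relations and reviews earlier
treatments of the theorem.
Section~\ref{sec:equal} shows the idea on defaults of equal strength.
Section~\ref{sec:lex} gives the definitions and proofs; the main result is
Theorem~\ref{the:bases}, in Section~\ref{subsec:bases}.
Section~\ref{sec:examples} applies the argument to other orderings, and
Section~\ref{sec:discussion} assesses the simplification.

\section{Introduction}
\label{sec:intro}
In~\cite{Leh95}, Lehmann associated with each finite set $D$ of normal
defaults a consequence relation $D^l$, its lexicographic closure.
A default $(a:b)$ belongs to $D^l$ when $b$ holds in those models of $a$ whose
violations of $D$ are least serious. His main theorem [Theorem~4 there]
describes $D^l$ without ordering any models: $(a:b)$ belongs to $D^l$ exactly
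when $b$ follows from $a$ together with each of the most serious subsets of
$D$ consistent with $a$. These subsets are the bases for $a$.

The original proof determines the level of the best models and the level of
the best subsets, and translates between the two. Neither level is needed.
The statement that a given model satisfies some basis contains two
quantifiers over sets of defaults. Each ranges over the subsets of a known
set, and each may be replaced by that set. After complementation, what remains
is the definition of a minimal model.

As in~\cite{Leh95}, $D$ may be inconsistent, it may contain defaults without
a rank, and $a$ may be any formula. No result from that paper, or from any
other, is used in the proofs.

\section{Nonmonotonic Reasoning}
\label{sec:nonmon}
\subsection{Rational relations}
Formulas are propositional, a model is a truth assignment, and a set of
formulas is consistent if it has a model. A default $(a:b)$ is a pair of
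formulas. It is also written $a \NI b$ when viewed as a member of a
consequence relation, and $(:b)$ abbreviates $({\bf true}:b)$.
Following~\cite{KLM90,LM92}, a relation $\NI$ is {\em rational} if it
satisfies the following rules.
\begin{itemize}
\item Reflexivity: $a \NI a$.
\item Left Logical Equivalence: if $a \NI b$ and $c$ is equivalent to $a$,
then $c \NI b$.
\item Right Weakening: if $a \NI b$ and $b \models c$, then $a \NI c$.
\item And: if $a \NI b$ and $a \NI c$, then $a \NI b \wedge c$.
\item Or: if $a \NI b$ and $c \NI b$, then $a \vee c \NI b$.
\item Cautious Monotonicity: if $a \NI b$ and $a \NI c$, then
$a \wedge c \NI b$.
\item Rational Monotonicity: if $a \NI b$ and not $a \NI \neg c$, then
$a \wedge c \NI b$.
\end{itemize}

\subsection{Related Work}
\label{subsec:related}
Default reasoning from maximal consistent subsets was developed by
Poole~\cite{Poole88} and, with priorities, by Brewka~\cite{Brewka89}.
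The lexicographic ordering is due, independently, to Lehmann and to Benferhat,
Cayrol, Dubois, Lang and Prade~\cite{BCDLP93}. Both works describe the
resulting relation by a ranking of models; see also Booth~\cite{Booth00}.
Giordano and Gliozzi~\cite{GG19} give the two corresponding descriptions of
their multipreference closure, in which sets are compared by inclusion rather
than by size.

Lehmann's proof rests on three auxiliary remarks about the existence and the
levels of bases and models. Two implications follow, each with a separate case
for a contradictory antecedent.

The closest other treatment known to us is that of Dupin de Saint-Cyr, Lang
and Schiex~\cite{DLS94}, for the penalty logic of Pinkas~\cite{Pinkas91}.
Their Property~10 is the same equivalence for additive penalties, and
penalties that grow fast enough with the rank reproduce the lexicographic
ordering. It is preceded by these facts: preferred subsets of finite cost are
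maximal for inclusion; a model costs as much as the set of formulas it
satisfies; all models of a maximal subset have the cost of that subset; and
the least cost of a model of $a$ equals the least cost of a subset consistent
with $a$ [Properties~6 and~7 and Corollaries~7.1--7.3 there]. For proofs they
refer to two texts in French, which we have not seen.

The passage from a model to the set of defaults it satisfies is taken
from~\cite{Leh95,DLS94}. Replacing a monotone quantifier by its extreme
instance is a standard device of logic. The contribution of this paper is the
observation that these two moves prove the theorem with none of the
intermediate statements above.

\section{Defaults of equal strength}
\label{sec:equal}
When all defaults have the same strength, sets of defaults are compared by
size.
\begin{example}
\label{ex:three}
Let $p$, $q$ and $r$ be distinct variables, let $D = \{(:p),(:q),(:r)\}$, and
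let $a$ be $\neg p \vee (\neg q \wedge \neg r)$. Imagine that each model of $a$
may put forward any set of defaults that it satisfies. A basis is then a set
that is put forward by some model and outnumbered by no set put forward by any
model. A model gains nothing by holding a default back. To decide whether it
can put forward a basis, we may therefore suppose that it, and each of its
rivals, puts forward all the defaults it satisfies. Here the models of
$\neg p \wedge q \wedge r$ succeed, with two defaults, and all others fail.
The successful models are those with the fewest violations.
\end{example}
The general proof is this reasoning, with size replaced by seriousness.

\section{Lexicographic closure}
\label{sec:lex}
\subsection{Ranks}
Fix a finite set $D$ of defaults. For $X \subseteq D$, let $\tilde X$ be the
set of implications $a \rightarrow b$ with $(a:b) \in X$. We say that a model
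satisfies $X$, or that a formula is consistent with $X$, when this is true of
$\tilde X$.

Put $E_0 = D$, and let $E_{i+1}$ consist of the members of $E_i$ whose
antecedent is inconsistent with $E_i$. Let $k$ be the least number with
$E_{k+1} = E_k$; the sequence is constant from there on. Put
$D_i = E_i - E_{i+1}$ for $i<k$, and $D_\infty = E_k$. The {\em blocks}
\[
D_\infty,\ D_{k-1},\ \ldots,\ D_0
\]
partition $D$, and for $i \leq k$ the first $k-i+1$ of them make up $E_i$.

The {\em rank} of a formula is the least $i$ such that it is consistent with
$E_i$, or $\infty$ if there is no such $i$. A finite rank is at most $k$.
The {\em rational closure}~\cite{LM92} of $D$ consists of the defaults $(a:b)$
for which $a$ has infinite rank, or has smaller rank than $a \wedge \neg b$.
If $a$ has finite rank $i$, this amounts to $\tilde E_i, a \models b$.

\subsection{The model-theoretic description}
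For a model $m$, let $V(m)$ be the set of defaults $(a:b) \in D$ that it
violates, i.e., for which $m \models a \wedge \neg b$. Let $S(m) = D - V(m)$.
Thus $m$ satisfies $X$ iff $X \subseteq S(m)$.

\begin{definition}
\label{def:lex}
For $X \subseteq D$, let
\[
t(X) = \langle\, |X \cap D_\infty|,\ |X \cap D_{k-1}|,\ \ldots,\
|X \cap D_0| \,\rangle .
\]
The {\em seriousness ordering} is defined by: $X \prec Y$ iff $t(X)$ is
lexicographically smaller than $t(Y)$. A model $m$ of $a$ is {\em minimal} if
no model $m'$ of $a$ has $V(m') \prec V(m)$. The {\em lexicographic closure}
$D^l$ is the set of defaults $(a:b)$ such that all minimal models of $a$
satisfy $b$.
\end{definition}

The ordering respects inclusion, and complementation reverses it:
\begin{itemize}
\item[(M)] if $X' \subseteq X \prec Y \subseteq Y'$, then $X' \prec Y'$;
\item[(C)] $X \prec Y$ iff $D-Y \prec D-X$.
\end{itemize}
Property (M) holds because enlarging a set lowers no coordinate of its tuple.
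Property (C) holds because $t(D-X) = t(D) - t(X)$.

The next theorem collects the other general properties of $D^l$ obtained
in~\cite{Leh95}. Its proof is standard and is given for completeness.
Section~\ref{subsec:bases} does not depend on it.

\begin{theorem}
\label{the:rational}
The relation $D^l$ is rational. It contains every default $(a:b)$ of $D$, or
of the rational closure of $D$, for which $a$ has finite rank.
\end{theorem}
\begin{proof}
The first four rules are immediate. The rule Or holds because a minimal model
of $a \vee c$ is a minimal model of any disjunct it satisfies. If some minimal
model $m$ of $a$ satisfies $c$, then every minimal model $m'$ of $a \wedge c$
has $t(V(m')) = t(V(m))$, and so is a minimal model of $a$. This gives
Rational Monotonicity. It gives Cautious Monotonicity as well: there are
finitely many tuples, so $a$ has a minimal model unless it is contradictory,
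and in that case $a \wedge c$ is contradictory too.

Now let $a$ have finite rank $i$. If $(a:b) \in D$, then $(a:b) \in E_i$.
So under either hypothesis $\tilde E_i, a \models b$. Some model $m$ of $a$
satisfies $E_i$, which means that $t(V(m))$ begins with $k-i+1$ zeros. The
same must then be true of every minimal model of $a$. Every such model
therefore satisfies $E_i$, and hence $b$.
\end{proof}

\subsection{Bases}
\label{subsec:bases}
\begin{definition}
\label{def:basis}
A set $B \subseteq D$ is a {\em basis} for $a$ if $a$ is consistent with $B$,
and $B \not\prec B'$ for every $B' \subseteq D$ with which $a$ is consistent.
\end{definition}

\begin{theorem}[Lehmann]
\label{the:bases}
Let $D$ be a finite set of defaults and let $a$ and $b$ be formulas. Then
$(a:b) \in D^l$ iff $\tilde B, a \models b$ for every basis $B$ for $a$.
\end{theorem}
\begin{proof}
The second condition says that $b$ holds in every model of $a$ that satisfies
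some basis for $a$. We show that these are exactly the minimal models of $a$.

Let $m \models a$. The sets consistent with $a$ are the subsets of the sets
$S(m')$ with $m' \models a$; in particular all subsets of $S(m)$ are
consistent with $a$. So the first line below says that $m$ satisfies some
basis, while the last says that $m$ is minimal:
\begin{align*}
& \exists B \subseteq S(m)\ \ \forall m' \models a\ \
  \forall B' \subseteq S(m') : \quad B \not\prec B' \\
\Longleftrightarrow\quad
& \forall m' \models a : \quad S(m) \not\prec S(m') \\
\Longleftrightarrow\quad
& \forall m' \models a : \quad V(m') \not\prec V(m).
\end{align*}
By (M), the condition $B \not\prec B'$ remains true when $B$ grows or $B'$
shrinks. We may therefore put $B = S(m)$ and $B' = S(m')$, which is the first
equivalence. The second is (C).
\end{proof}

If all defaults have rank zero, then $\prec$ compares sizes, and
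Theorem~\ref{the:bases} becomes Theorem~1 of~\cite{Leh95}.

The first equivalence in the proof uses nothing about $\prec$ except (M).
It therefore establishes the following.

\begin{corollary}
\label{cor:general}
Let $\prec$ be any binary relation on the subsets of $D$ that satisfies
{\rm (M)}, and define bases with respect to it. A model $m$ of $a$ satisfies
some basis for $a$ iff no model $m'$ of $a$ has $S(m) \prec S(m')$. If $\prec$
also satisfies {\rm (C)}, then Theorem~\ref{the:bases} holds with minimal
models and bases both defined by $\prec$.
\end{corollary}

\section{Examples}
\label{sec:examples}
The first two examples recover known correspondences. They also show that the
proof does not use the intermediate statements of
Section~\ref{subsec:related} in disguise, since it applies where those
statements fail.

\begin{example}[No optimal level]
Let $\prec$ be strict inclusion. Properties (M) and (C) hold, and the bases are
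the maximal consistent sets of Poole~\cite{Poole88}. By
Corollary~\ref{cor:general}, reasoning from them is the same as reasoning from
the models whose set of violations is minimal for inclusion. This ordering is
not given by levels. In Example~\ref{ex:three}, both $\{(:p)\}$ and
$\{(:q),(:r)\}$ are now bases, although $\{(:q)\}$ lies below the second and
not below the first.

Similarly, let $X \prec Y$ mean that the part of $X$ in some block is strictly
included in that of $Y$, and that its part in each earlier block is included
in that of $Y$. Properties (M) and (C) are again immediate. This is the kind
of ordering used in~\cite{Brewka89,GG19}.
\end{example}

\begin{example}[Bases that are not maximal]
Let $X \prec Y$ mean that some $E_j$ is included in $Y$ but not in $X$.
Property (M) holds. Suppose that $a$ has finite rank $i$. Then $a$ is
consistent with $E_i$ and with no set that includes an $E_j$ with $j<i$.
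So its bases are the sets consistent with $a$ that include $E_i$, and they all
yield $b$ iff $\tilde E_i, a \models b$, that is, iff $(a:b)$ is in the
rational closure. Corollary~\ref{cor:general} thus describes the rational
closure, for antecedents of finite rank, by ordering models according to the
first $E_j$ they satisfy (compare Theorem~2 of~\cite{Leh95}).

Here a basis need not be maximal for inclusion. For $D = \{(:p),(:q)\}$ and
$a = \neg p$, both $\emptyset$ and $\{(:q)\}$ are bases.
\end{example}

\begin{example}[Property (M) cannot be dropped]
Let $D = \{(:p)\}$, and let $D \prec \emptyset$ be the only pair in the
relation. Property (C) holds and (M) fails. The minimal models of {\bf true}
are the models of $\neg p$. But the only basis for {\bf true} is $\emptyset$,
which does not yield $\neg p$.
\end{example}

\section{Discussion}
\label{sec:discussion}
The theorem is elementary, and the gain lies in what no longer has to be
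proved. The treatments in~\cite{Leh95,DLS94} compare two optimization
problems, one over models and one over sets of defaults, and relate their
optimal values. The proof of Theorem~\ref{the:bases} examines one arbitrary
model of $a$. It does not need to know that a basis or a minimal model exists,
that bases share a level, or that they are maximal for inclusion. Both
directions are obtained at once, and a contradictory antecedent needs no
separate treatment. The tuples serve only to check (M) and (C), one sentence
each.

The proof also separates the roles of the ingredients of the lexicographic
closure. In Theorem~\ref{the:rational}, rationality comes from the total
ordering of the tuples, and the inclusion of the rational closure, for
antecedents of finite rank, comes from the choice of the blocks. The agreement
between models and bases depends on neither.

\end{document}
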